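\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\remarks}{\noindent\textbf{Remarks}: }

\title{Short Proofs for Data Augmentation under Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation (DA) is routinely applied to training sets with incorrect labels. Zheng and Teng recently studied this situation through two principal results: a sufficient condition for DA to reduce or amplify the effect of label noise, and a bound for domain generalization. We give simpler proofs of both at full strength. The sufficient condition follows in one line, because its premise can hold only when every hypothesis is identically zero. A two-point example shows that no constant threshold makes it both valid and attainable. The generalization bound follows from one change of measure and one use of Hoeffding's inequality. This proof needs neither clean-label minimizers nor a Lipschitz loss. It removes three of the four bias terms and halves the sampling term, and the constant in the remaining bias term is optimal.
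\end{abstract}

\section{Introduction}

Data augmentation (DA) and label noise both change the distribution on which a model is trained, and therefore both move the risk minimizer. Experiments show that the choice of augmentation matters greatly when labels are unreliable \citep{nishi,santana}. It is natural to ask when DA makes the minimizer more sensitive to noise, and what this costs on unseen domains.

\citet{zt} address these two questions in their Theorem~19 (\emph{Non-Trivial Sufficient Condition}) and their Theorem~28 (\emph{Generalization Bound}), whose augmented form is their Corollary~29. They do not designate a single main theorem. These are the principal results behind the two contributions they list, so we prove both. Each of the original proofs passes through the minimizers of the clean risks and then estimates the extra terms that this produces. We show that this step can be dropped.

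The contributions of this work are the following.
\begin{enumerate}
\item[(1)] We prove the sufficient condition, exactly as stated, by comparing the ranges of the two sides of its premise (Theorem~\ref{thm:cond}). For hypotheses with values in $[0,\upsilon]$, the premise asks a number that is at most $\upsilon$ to reach a threshold that is at least $2\upsilon$. The theorem is thus true, but vacuous for $\upsilon>0$. Lowering the threshold to any attainable constant makes it false (Proposition~\ref{prop:two}).
\item[(2)] We prove a stronger form of the generalization bound, with and without DA, under fewer assumptions (Theorem~\ref{thm:gen} and Corollary~\ref{cor:gen}). We transfer the loss difference between a hypothesis and the target minimizer to a source domain. There, replacing the target minimizer by the source minimizer can only increase its expectation.
\end{enumerate}

\section{Related Works}

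We briefly describe where the statements and the tools come from. The framework and the statements reproved here are due to \citet{zt}, and we know of no earlier proofs of them other than theirs. On the empirical side, \citet{nishi} and \citet{santana} compare augmentation strategies under synthetic and real label noise.

Bounding a target risk by a source risk plus a divergence is classical \citep{bendavid}. The closest precedent for our argument is \citet[Section~2]{zhang}. They compare \emph{excess} risks across two domains, bound the difference by twice the largest difference of risks, and relate the latter to total variation. The population part of Theorem~\ref{thm:gen} is a Jensen--Shannon (JS) form of that comparison, and we claim no novelty for the principle. Our observation is that it yields the whole bound of Zheng and Teng. JS bounds on risks appear in \citet{shui}. The estimate of the JS divergence that we use is due to \citet{topsoe}, and we include its short proof.

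It is also well known that noisy data do not identify the noise kernel without further assumptions; see, for example, the discussion in \citet{yao}. Proposition~\ref{prop:two} is an instance of this phenomenon, arranged so that the effect of DA is reversed.

\section{A Classical Learning Perspective}

\subsection{Setup}

\noindent\textbf{Basic Data Assumption}. Let $(x,y)\sim P^c$ be a clean example in $\cX\times\cY$. A noisy label $\tilde y$ is drawn from an arbitrary kernel given $(x,y)$, and $P$ is the law of $(x,\tilde y)$. The training set consists of $n$ independent draws from $P$.

\medskip
\noindent\textbf{Data Augmentation}. A kernel $T$ replaces $x$ by $x'\sim T(\cdot\mid x)$ and keeps the label. A kernel $T'$ may change the label too. In either case, $P_{DA}$ and $P^c_{DA}$ denote the images of $P$ and $P^c$. Each training example is augmented once, independently of the others.

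\medskip
\noindent\textbf{Others}. Let $\cH$ be a class of measurable hypotheses and let $\ell(h,(x,y))=c(h(x),y)$ be a measurable loss. The loss is \emph{$\sigma$-admissible} if $c$ is convex and $\sigma$-Lipschitz in the prediction \citep{be}. The risks under $P$, $P^c$, $P_{DA}$, $P^c_{DA}$ are $R$, $R^c$, $R_{DA}$, $R^c_{DA}$, and a hat denotes a sample mean. As in \citet{zt}, we fix minimizers $h^*$, $h^{*c}$, $h^*_{DA}$, $h^{*c}_{DA}$ of these four risks in $\cH$. Put
\[
d_x(f,g)=\Ex|f(x)-g(x)|,\qquad d_{x'}(f,g)=\Ex|f(x')-g(x')|.
\]
The \emph{noise errors} without and with DA are
\[
\varepsilon_\eta=d_x(h^*,h^{*c}),\qquad \varepsilon_{\eta_{DA}}=d_{x'}(h^*_{DA},h^{*c}_{DA}).
\]
All logarithms are natural, and $KL$ is the Kullback--Leibler divergence.

\subsection{A Warm-up Analysis}

An augmented sample is an i.i.d.\ sample from $P_{DA}$, so concentration applies to it directly. This already shortens the learning bounds of \citet{zt}.

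\begin{proposition}[Learning Consistency with DA]\label{prop:warm}
Let $\ell\in[0,M]$, and fix $h\in\cH$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\hat R_{DA}(h)-R(h)\le B+M\sqrt{\frac{\ln(1/\delta)}{2n}},
\]
where $B=M\sqrt{KL(P\|P_{DA})/2}$. For the kernel $T$, if $x\mapsto\ell(h,(x,y))$ is $\sigma$-Lipschitz for every $y$, one may instead take $B=\sigma\Ex\|x'-x\|$.
\end{proposition}
\remarks (a) The two choices of $B$ imply the bounds in Corollary~12 and Theorem~11 of \citet{zt}, respectively, without splitting the sample into clean and noisy parts. (b) The proof of their Theorem~11 also uses Lipschitz continuity in $x$, although its statement lists only $\sigma$-admissibility. The assumption cannot be omitted. Take the absolute loss, $x$ uniform on $\{0,a\}$ with $0<a<1$, and $h(x)=\tilde y=x/a$, and let $T$ resample $x$. Then $R_{DA}(h)-R(h)=1/2$, whereas $\sigma\Ex\|x'-x\|=a/2$. (c) All proofs are in Appendix~\ref{app}.

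\subsection{Analysis}

For $h\in\cH$, write
\[
G(h)=d_x(h,h^*)-d_{x'}(h,h^*_{DA}).
\]
The following is Theorem~19 of \citet{zt}, which uses this gap to order the two noise errors.

\begin{theorem}[Sufficient Condition]\label{thm:cond}
Suppose that every member of $\cH$ takes values in $[0,\upsilon]$. For $h\in\cH$, let $\cK=\Ex h(x)+\Ex h(x')+2\upsilon$. Then
\[
G(h)\ge\cK\ \Longrightarrow\ \varepsilon_\eta\ge\varepsilon_{\eta_{DA}},
\qquad
-G(h)\ge\cK\ \Longrightarrow\ \varepsilon_{\eta_{DA}}\ge\varepsilon_\eta .
\]
\end{theorem}
\remarks (a) Either premise gives $2\upsilon\le\cK\le|G(h)|\le\upsilon$, so neither holds when $\upsilon>0$. This is a property of the original statement; we have added no assumption. (b) The same argument covers the multi-domain condition in Section~4.2 of \citet{zt}, in which $G$ and $\cK$ are averaged over the source domains.

\medskip
Zheng and Teng describe their threshold as loose and leave its improvement to future work. The next result limits what an improvement can achieve.

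\begin{proposition}[Indistinguishable Orderings]\label{prop:two}
For every $\upsilon>0$ there are two problems, A and B, that share the class $\cH$ of $[0,\upsilon]$-valued hypotheses, the absolute loss, the noisy distribution $P$, the kernel $T$, and the noise rate $\Pr[\tilde y\ne y]=1/5$, and for which
\[
(\varepsilon_\eta,\varepsilon_{\eta_{DA}})=(0,\upsilon)\ \text{ in A},
\qquad
(\varepsilon_\eta,\varepsilon_{\eta_{DA}})=(\upsilon,0)\ \text{ in B}.
\]
In both problems all minimizers are unique, and $G$ takes both values $\upsilon$ and $-\upsilon$.
\end{proposition}
\remarks (a) Suppose $\cK$ is replaced by a number $\kappa$ depending only on $\upsilon>0$. Each implication in Theorem~\ref{thm:cond} is then valid for all problems exactly when $\kappa>\upsilon$, that is, exactly when its premise can never hold. (b) No rule based on $P$, $T$, $\cH$, $\ell$ and the noise rate orders the noise errors correctly in every problem. Rules for restricted families of problems are not excluded.

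\section{A Domain Generalization Perspective}

\subsection{Setup}

\noindent\textbf{Basic Data Assumption}. There are $E$ source domains, indexed by $s$, and $E_t$ target domains, indexed by $t$. Domain $e$ has a noisy joint distribution $P_e$, a risk $R_e$, and a minimizer $h^*_e\in\cH$ of that risk. Source $s$ supplies $n_s$ examples $z_{s,i}\sim P_s$, and all examples are independent. The relative risks are
\[
\gamma_e(f,g)=R_e(f)-R_e(g),\qquad
\hat\gamma_s(f,g)=\frac1{n_s}\sum_{i=1}^{n_s}\bigl[\ell(f,z_{s,i})-\ell(g,z_{s,i})\bigr].
\]
Let $\bar n=E/\sum_s n_s^{-1}$. \citet{zt} work with $n_s=\bar n$ for all $s$. In that case $\frac1E\sum_s\hat\gamma_s$ is their empirical term, the mean over all $E\bar n$ examples. They write it as $\frac1{E\bar n}\sum_s\hat\gamma$, with an unnormalized sum inside each domain (see the proof of their Theorem~25).

\medskip
\noindent\textbf{Data Augmentation}. Only the sources are augmented. We write $P_{DA,s}$, $h^*_{DA,s}$ and $\hat\gamma_{DA,s}$ for the distribution, the minimizer and the empirical relative risk of source $s$ after DA.

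\medskip
\noindent\textbf{Others}. For probability measures $P,Q$ and $m=(P+Q)/2$, the JS distance is defined by $d_{JS}(P,Q)^2=\frac12KL(P\|m)+\frac12KL(Q\|m)$. For a loss in $[0,M]$, set
\[
C=\frac{2\sqrt2\,M}{EE_t},\qquad
\lambda=\sum_{t,s}d_{JS}(P_t,P_s),\qquad
\lambda_{DA}=\sum_{t,s}d_{JS}(P_t,P_{DA,s}).
\]
These are the quantities of \citet{zt}, who name each distribution after its minimizer and so write $P_{h^*_e}$ for $P_e$. Their bounds also contain the clean-label counterparts $\lambda^{*c}$ and $\lambda^{*c}_{DA}$, and normalized sums $\varepsilon_\eta$, $\varepsilon_{\eta_{DA}}$, $\varepsilon_{\eta_t}$ of the noise errors over the sources, the augmented sources and the targets. We use only that these five numbers are nonnegative.

\subsection{Analysis}

We first state the bound that the short argument gives.

\begin{theorem}[Generalization Bound]\label{thm:gen}
Let $\ell\in[0,M]$, and fix $h\in\cH$ and $\delta\in(0,1)$. Then
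\begin{equation}\label{eq:pop}
\frac1{E_t}\sum_t\gamma_t(h,h^*_t)\le\frac1E\sum_s\gamma_s(h,h^*_s)+C\lambda,
\end{equation}
and, with probability at least $1-\delta$,
\begin{equation}\label{eq:emp}
\frac1{E_t}\sum_t\gamma_t(h,h^*_t)\le\frac1E\sum_s\hat\gamma_s(h,h^*_s)+C\lambda+2M\sqrt{\frac{\ln(1/\delta)}{2E\bar n}}.
\end{equation}
The same statements hold with $P_s$, $h^*_s$, $\hat\gamma_s$, $\lambda$ replaced by $P_{DA,s}$, $h^*_{DA,s}$, $\hat\gamma_{DA,s}$, $\lambda_{DA}$, for either kernel $T$ or $T'$.
\end{theorem}
\remarks (a) No convexity, Lipschitz continuity, realizability or absolute continuity is assumed. (b) The hypothesis $h$ is fixed before the sample is drawn. The same is true in \citet{zt}, where Hoeffding's inequality is applied to a single $h$.

\medskip
Adding nonnegative terms on the right recovers Theorem~28 and Corollary~29 of \citet{zt}.

\begin{corollary}\label{cor:gen}
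Let $\ell\in[0,M]$ be $\sigma$-admissible, and fix $h\in\cH$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$:
\begin{align*}
\frac1{E_t}\sum_t\gamma_t(h,h^*_t)\le{}&\frac1E\sum_s\hat\gamma_s(h,h^*_s)+\sigma(\varepsilon_{\eta_t}+\varepsilon_\eta)\\
&+C(\lambda^{*c}+\lambda)+4M\sqrt{\frac{\ln(1/\delta)}{2E\bar n}},\\
\frac1{E_t}\sum_t\gamma_t(h,h^*_t)\le{}&\frac1E\sum_s\hat\gamma_{DA,s}(h,h^*_{DA,s})+\sigma(\varepsilon_{\eta_t}+\varepsilon_{\eta_{DA}})\\
&+C(\lambda^{*c}_{DA}+\lambda_{DA})+4M\sqrt{\frac{\ln(1/\delta)}{2E\bar n}}.
\end{align*}
\end{corollary}
\remarks Admissibility gives $\gamma_s(h,h^*_s)\le\sigma\Ex_{P_s}|h(x)-h^*_s(x)|$. Hence \eqref{eq:pop} also yields their Theorem~32, with $C\lambda$ in place of $2C\lambda$.

\section{Discussion}

\noindent\textbf{(1) The sufficient condition}. The original proof uses a chain of triangle inequalities for each implication, and then bounds the distances to the clean minimizers by $\cK$. Our proof uses only the range of the hypotheses. The intermediate estimate of Zheng and Teng amounts to
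\[
\bigl|(\varepsilon_\eta-\varepsilon_{\eta_{DA}})-G(h)\bigr|\le d_x(h,h^{*c})+d_{x'}(h,h^{*c}_{DA}).
\]
It is obtained by adding $|\varepsilon_\eta-d_x(h,h^*)|\le d_x(h,h^{*c})$ to its augmented analogue. This estimate can be informative when something is known about the clean minimizers, but Theorem~\ref{thm:cond} does not need it.

\medskip
\noindent\textbf{(2) The generalization bound}. The original proof centers the risks at the clean minimizers and makes two JS comparisons. It then recenters at the noisy minimizers, pays for this through the Lipschitz property, and applies concentration. The argument is repeated for DA. Its second comparison involves two different integrands, $\ell(h^{*c}_s,\cdot)$ and $\ell(h^{*c}_t,\cdot)$, which a single-function inequality such as Lemma~\ref{lem:js} does not cover. In our proof, the one line \eqref{eq:key} replaces everything before the concentration step.

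\medskip
\noindent\textbf{(3) The constant $C$}. The factor $2\sqrt2$ in Theorem~\ref{thm:gen} cannot be reduced. Take one source, one target, a single input, the two constant hypotheses $0$ and $1$, and the loss $M|h(x)-y|$. Let the source label be Bernoulli$(\frac12)$ and the target label Bernoulli$(\frac12+a)$, and take $h=h^*_s=0$. The source terms vanish identically, and $\gamma_t(h,h^*_t)=2Ma$. A Taylor expansion gives $d_{JS}(P_t,P_s)^2=(1+o(1))a^2/2$ as $a\downarrow0$, so $C\lambda=(1+o(1))2Ma$. For \eqref{eq:emp}, let $\bar n\to\infty$ first.

\medskip
\noindent\textbf{(4) The effect of DA}. The noise errors in Corollary~\ref{cor:gen} can be deleted, so their presence is not evidence that DA harms generalization. The remaining bias can decrease under DA. For example, with one source and one target satisfying $P_t=P_{DA,s}\ne P_s$, we have $\lambda_{DA}=0<\lambda$.

\section{Conclusion}

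The sufficient condition and the generalization bound of \citet{zt} each have a proof of a few lines. The first holds because its premise is unattainable outside a degenerate case. The second follows from a stronger comparison of excess risks in which the clean labels play no role.

We have not reproved every statement of their paper. In particular, we make no claim about the optimization bounds or about their Theorem~18 (\emph{Trivial Sufficient Condition}). The latter contains an unspecified constant, and its proof substitutes Markov's upper bound for a probability that needs a lower bound. None of these statements is used here.

\appendix
\section{Lemmas \& Proofs}\label{app}

This appendix gives the two classical tools and then the proofs. Theorem~\ref{thm:cond} uses neither tool.

\subsection{Lemmas}

\begin{lemma}[{\citealp[Theorem~2]{hoeffding}}]\label{lem:hoef}
Let $S$ be a sum of finitely many independent random variables, the $i$th of which lies in an interval of length $w_i$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
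\[
S-\Ex S\le\sqrt{\tfrac12\ln(1/\delta)\textstyle\sum_i w_i^2}.
\]
The same statement holds for $\Ex S-S$.
\end{lemma}

\begin{lemma}[Change of Measure]\label{lem:js}
If $f$ is measurable and $|f|\le M$, then $\Ex_Qf-\Ex_Pf\le2\sqrt2\,M\,d_{JS}(P,Q)$ for all probability measures $P,Q$.
\end{lemma}
\begin{proof}
With $m=(P+Q)/2$, write $dQ=(1+u)\,dm$ and $dP=(1-u)\,dm$, where $|u|\le1$. Then $2d_{JS}(P,Q)^2=\Ex_m\varphi(u)$ for $\varphi(u)=(1+u)\ln(1+u)+(1-u)\ln(1-u)$. Since $\varphi(0)=\varphi'(0)=0$ and $\varphi''(u)=2/(1-u^2)\ge2$, we have $\varphi(u)\ge u^2$ on $[-1,1]$. By the Cauchy--Schwarz inequality,
\[
\Ex_Qf-\Ex_Pf=2\Ex_m[uf]\le2M\sqrt{\Ex_mu^2}\le2\sqrt2\,M\,d_{JS}(P,Q).\qedhere
\]
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:warm}]
Lemma~\ref{lem:hoef} with $w_i=M/n$ bounds $\hat R_{DA}(h)-R_{DA}(h)$ by the sampling term. It remains to show $R_{DA}(h)-R(h)\le B$. As $\ell\in[0,M]$, this difference is at most $M\sup_A|P(A)-P_{DA}(A)|$. Pinsker's inequality \citep[Lemma~2.5]{tsybakov} states that the supremum is at most $\sqrt{KL(P\|P_{DA})/2}$. In the Lipschitz case, the difference equals $\Ex[\ell(h,(x',\tilde y))-\ell(h,(x,\tilde y))]\le\sigma\Ex\|x'-x\|$.
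\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
All distances between hypotheses lie in $[0,\upsilon]$, and $h\ge0$. Either premise therefore gives $2\upsilon\le\cK\le|G(h)|\le\upsilon$. Hence $\upsilon=0$ and $\varepsilon_\eta=\varepsilon_{\eta_{DA}}=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
By scaling labels and hypotheses, we may take $\upsilon=1$. Let $\cX=\{0,1\}$ and $\cH=\{f,g\}$, where $f(x)=x$ and $g(x)=1-x$. Let $\Pr[x=1]=3/5$. The kernel $T$ fixes $0$ and sends $1$ to $0$ with probability $1/3$. Thus $(x,x')$ equals $(0,0)$, $(1,0)$, $(1,1)$ with probabilities $2/5$, $1/5$, $2/5$.

The noisy label is always $1$. In A, the clean label is $0$ with probability $1/2$ when $x=0$, and is $1$ otherwise. In B, it is $0$ with probability $1/3$ when $x=1$, and is $1$ otherwise. Both noise rates are $1/5$. The risks of $f$ and $g$ always sum to $1$, so the following table determines all minimizers.
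\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cc|cc}
 & \multicolumn{2}{c|}{\text{without DA}} & \multicolumn{2}{c}{\text{with DA}}\\
\text{labels} & \text{risk of }f & \text{minimizer} & \text{risk of }f & \text{minimizer}\\ \hline
\text{noisy} & \frac25 & f & \frac25+\frac15=\frac35 & g\\
\text{clean, A} & \frac15 & f & \frac15+\frac15=\frac25 & f\\
\text{clean, B} & \frac25+\frac15=\frac35 & g & \frac25+\frac2{15}+\frac2{15}=\frac23 & g
\end{array}
\]
Since $|f-g|\equiv1$, the noise errors are $(0,1)$ in A and $(1,0)$ in B. In both problems $G(g)=1$ and $G(f)=-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Fix $s$ and $t$. Apply Lemma~\ref{lem:js} to $\ell(h,\cdot)-\ell(h^*_t,\cdot)\in[-M,M]$, and then use $R_s(h^*_t)\ge R_s(h^*_s)$:
\begin{equation}\label{eq:key}
\gamma_t(h,h^*_t)-2\sqrt2\,M\,d_{JS}(P_t,P_s)\ \le\ \gamma_s(h,h^*_t)\ \le\ \gamma_s(h,h^*_s).
\end{equation}
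Averaging over all pairs $(s,t)$ gives \eqref{eq:pop}.

The variable $S=\frac1E\sum_s\hat\gamma_s(h,h^*_s)$ has mean $\frac1E\sum_s\gamma_s(h,h^*_s)$. It is a sum of independent terms lying in intervals of length $2M/(En_s)$, and the squares of these lengths sum to $4M^2/(E\bar n)$. Lemma~\ref{lem:hoef}, applied to $\Ex S-S$, now gives \eqref{eq:emp}.

The source distributions were arbitrary, and the augmented examples are independent draws from the distributions $P_{DA,s}$. The augmented statements are therefore special cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Each right-hand side is at least the corresponding right-hand side in Theorem~\ref{thm:gen}.
\end{proof}

\end{document}
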